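# A Short Proof of Wirth's Criteria for ω-Shallow and ω-Level Confluence without Termination

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of all four parts of Wirth's syntactic criterion for ω-shallow confluence of positive/negative-conditional term rewriting systems. The criterion concerns quasi-normal, weakly left-linear systems with conservative constructors and a confluent constructor sub-system, whose critical peaks close in one of four prescribed ways. Three of the parts also require a form of right-linearity, and one requires strong confluence of the constructor sub-system. The original proof analyses peaks in six separate inductions. We use one analysis of peaks and one induction on depths. The same argument proves Wirth's companion criterion for ω-level confluence, in which conditions contain constructor variables only.

## 1 Introduction and Overview

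Huet (1980) and Toyama (1988) derived confluence of unconditional rule systems from linearity and the way in which critical pairs close. Bergstra & Klop (1986) proved confluence of left-linear, normal conditional systems without critical pairs. Theorem 13.6 of Wirth (1995) is a common generalization of these results. It admits negative conditions, weakens normality to quasi-normality, and needs no termination.

Its proof is very long. Six lemmas each go through variable overlaps and critical overlaps in both directions, and three more do so for the companion Theorem 13.9. We prove both theorems under their original hypotheses. The simplification comes from three changes:

1. *Constructor steps are separated from the other steps once, in the definition of a parallel step.* The interaction with the constructor rules is then an instance of the general peak analysis.

2. *Auxiliary reductions are absorbed by one relation.* Critical pairs may be closed with extra steps of smaller depth, and the original proof tiles these into each diagram. We use a relation $J$ that absorbs them on both sides, $K\circ J\circ T\subseteq J$. The peak analysis then needs no tiling, and commutation follows from the invariant $\leftarrow_m\circ\,J\subseteq J$.

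3. *Single and parallel steps are treated together.* Each side of a peak has width $1$ or $\infty$. The parts of the theorem correspond to different choices of these widths.

Several ingredients are not ours. The ordering of pairs of depths and the shape of $J$ come from Wirth's proof. So does the use of constructor ground terms in place of normal forms when a condition has to survive a reduction. The induction on the amount of overlap is Huet's, extended to commutation by Toyama, and its base case is the classical parallel moves lemma. Allowing conversions by smaller steps around one main step is the idea of the decreasing diagrams of van Oostrom (2008). Our proof invokes none of these results.

We know of no proof of the two theorems other than Wirth's. Wirth (2009) gives further criteria for shallow confluence, for systems with binding equations for extra variables. We have not examined the proofs of that article and do not claim its additional results. Aoto & Toyama (2018) and Haga, Kagaya & Aoto (2023) give related criteria for other kinds of conditional systems.

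For unconditional systems, Nagele & Middeldorp (2016) formalize the criteria of Huet and Toyama. Shintani & Hirokawa (2024, Lemma 3.12) treat Toyama's criterion by induction on the total size of the contracta, a measure they credit to earlier work. That argument needs the closing parallel step to end in the contractum itself. This fails here, so we keep Huet's measure.

Sections 2–4 contain the definitions and § 5 the theorems. Two further lemmas are stated in Appendix A, and the remaining proofs are in Appendix B. The parts of Wirth's proof are replaced as follows:

- **Preservation of conditions** (his Lemmas 13.2, 13.7, 13.8, A.7): our Lemmas 2.2 and 5.3.
- **Peak analysis** (his Lemmas A.1–A.6 and A.8–A.10): our Lemma A.2, with Lemma A.1 as its base case.
- **Induction on depths** (repeated in each of those nine lemmas): our proof of Theorem 5.2.

## 2 Positive/Negative-Conditional Rule Systems

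We work in the framework of Wirth & Gramlich (1994).

### 2.1 Terms, Substitutions, and Relations

The function symbols of a many-sorted signature are divided into *constructors* and *non-constructors*. Every sort has a constructor ground term. Variables are divided into *general variables* and *constructor variables*. A term is *pure* if it consists of constructors and constructor variables.

We fix a set $X$ of variables and rewrite terms over $X$. A *substitution* maps every variable to such a term of the same sort, and every constructor variable to a pure term. We write $t/p$ for the subterm of $t$ at position $p$, and $t[p\leftarrow v]$ for the result of replacing it with $v$.

Relations are composed from left to right. A mirrored arrow denotes the converse relation. The superscripts $=$ and $*$ denote the reflexive and the reflexive-transitive closure.

### 2.2 The Reduction Relation

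A *rule* has the form $l=r\Longleftarrow C$, where $C$ is a finite list of literals $u=v$, $u\neq v$, and $\mathrm{Def}\,u$. It is a *constructor rule* if $l$ contains no non-constructor. In that case $r$ and $C$ must contain no non-constructor and only variables of $l$, and $C$ must contain no literal $u\ne v$.

Fix a system $R$ of rules. An *instance* is a pair $(\rho,\sigma)$ of a rule and a substitution. It *contracts* the redex $l\sigma$ to $r\sigma$ in any context, and its condition is $C\sigma$. A condition is *fulfilled* w.r.t. a relation if, w.r.t. that relation,

- for each $u=v$ in it, $u$ and $v$ are joinable;
- for each $\mathrm{Def}\,u$ in it, $u$ reduces to a constructor ground term;
- for each $u\neq v$ in it, $u$ and $v$ reduce to constructor ground terms that are not joinable.

Let $\to_0$ be the least relation containing every step by an instance of a constructor rule whose condition is fulfilled w.r.t. $\to_0$. These conditions are finite and positive, so $\to_0$ is reached after $\omega$ iterations and consists of exactly those steps.

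Let $\to_{n+1}$ consist of $\to_0$ and of all steps by instances whose condition is fulfilled w.r.t. $\to_n$. Let $\to$ be the union of all $\to_n$. Our $\to_n$ is Wirth's $\longrightarrow_{R,X,\omega+n}$.

**Definition 2.1.** $R$ has *conservative constructors* if the conditions of its constructor rules contain no general variables. We define the following sets of instances:

- $R_0$ contains the instances of constructor rules whose condition is fulfilled w.r.t. $\to_0$.
- For $n>0$, $R_n$ contains the instances of *non-constructor* rules whose condition is fulfilled w.r.t. $\to_{n-1}$.

**Lemma 2.2.** *Let $R$ have conservative constructors. For every $n$:*

1. *The steps of $\to_n$ are exactly the steps by instances in $R_0\cup R_n$.*
2. *If $s$ is pure and $s\to_n t$, then $s\to_0t$ and $t$ is pure. If $s$ is also ground, so is $t$.*
3. *We have ${\to_n}\subseteq{\to_{n+1}}$. A condition fulfilled w.r.t. $\to_n$ is fulfilled w.r.t. $\to$.*

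### 2.3 The Parallel Reduction Relation

As usual, $\rightrightarrows_n$ performs any number of $\to_n$-steps at pairwise disjoint positions.

For a *width* $w\in\{1,\infty\}$, we write $s\Rightarrow^w_n t$ if $t$ results from $s$ by contracting at most $w$ redexes at pairwise disjoint positions, using instances in $R_n$ only. For $n>0$ such a step cannot change a pure term.

By Lemma 2.2(1), performing the constructor steps last gives

$$
{\rightrightarrows_n}\ \subseteq\ {\Rightarrow^\infty_n}\circ{\to_0^*}\,,\qquad\quad
{\to_n^=}\ \subseteq\ {\Rightarrow^1_n}\circ{\to_0^*}\,. \tag{1}
$$

For $n=0$ we simply have ${\rightrightarrows_0}={\Rightarrow_0^\infty}$ and ${\to_0^=}={\Rightarrow_0^1}$.

## 3 Confluence

We say that the pair $(m,n)$ *commutes* if ${\leftarrow_m^*}\circ{\to_n^*}\subseteq{\to_n^*}\circ{\leftarrow_m^*}$. This property is symmetric in $m$ and $n$.

The system $R$ is *ω-shallow confluent* if all pairs commute. It is *ω-level confluent* if all pairs $(n,n)$ commute. Either property implies confluence of $\to$. The relation $\to_0$ is *strongly confluent* if ${\leftarrow_0}\circ{\to_0}\subseteq{\to_0^*}\circ{\leftarrow_0^=}$.

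The *rank* of $(m,n)$ is the ordinal $m+n$ if $m=0$ or $n=0$, and $\omega+m+n$ otherwise. This is Wirth's $m+_\omega n$. It is symmetric, and strictly increasing in each argument.

## 4 Critical Peaks and Forms of Joinability

Let $m\le n$ and $n>0$.

**Definition 4.1 (Outer and Inner Pairs).** Let $u$ rewrite to $s$ by an instance in $R_m$, and to $t$ by an instance in $R_n$.

- $(s,t)$ is an *outer pair* at $(m,n)$ if the $R_n$-step is at the root, and the $R_m$-step is at a non-variable position of the left-hand side used there. This position may be the root.
- $(s,t)$ is an *inner pair* at $(m,n)$ if the $R_m$-step is at the root, and the $R_n$-step is at a non-variable, non-root position of the left-hand side used there.

**Definition 4.2 (Forms of Shallow Joinability).** Put

$$
T_{m,n}={\to_{n-1}^*}\circ{\leftarrow_m^*}\,,\qquad
K_0={\to_0^*}\,,\qquad
K_m={\to_0^*}\circ{\leftarrow_{m-1}^*}\quad(m>0),
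$$

and abbreviate $T=T_{m,n}$ and $K=K_m$. A property in the table *holds at* $(m,n)$ if the following is true: provided that all pairs of smaller rank commute, every outer or inner pair at $(m,n)$, as indicated, lies in the listed relation.

| Property | Pairs | $m=0$ | $m>0$ |
|---|---|---|---|
| PJ, noisy parallel joinable | outer | ${\rightrightarrows_n}\circ T$ | ${\rightrightarrows_n}\circ T$ |
| SJ, noisy strongly joinable | outer | ${\to_n^=}\circ T$ | ${\to_0^*}\circ{\to_n^=}\circ T$ |
| WPJ, noisy weak parallel joinable | outer | not needed | ${\to_0^*}\circ{\rightrightarrows_n}\circ T$ |
| PC, parallel closed | inner | $\leftleftarrows_0$ | $K\circ{\leftleftarrows_m}$ |
| AC, noisy anti-closed | inner | ${\to_n^=}\circ T$ | ${\to_0^*}\circ{\to_n^=}\circ T$ |
| C, closed | inner | $K\circ{\leftarrow_0^=}$ | $K\circ{\leftarrow_m^=}$ |

These are Definitions 7.1–7.6 of Wirth (1995), written for instances. All listed relations are reflexive, so pairs with $s=t$ impose nothing. Factoring through a most general unifier exhibits any other pair as an instance of one of his critical peaks, with fulfilled conditions:

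- An outer pair comes from a critical peak of the form $(0,1)$ if $m=0$, and $(1,1)$ otherwise. His $(t_0\varphi,t_1\varphi,n_0,n_1)$ is our $(s,t,m,n)$.
- An inner pair comes from a non-overlay of the form $(1,0)$ if $m=0$, and $(1,1)$ otherwise. His $(t_0\varphi,t_1\varphi,n_0,n_1)$ is our $(t,s,n,m)$.

His restriction "up to $\omega$" selects the column $m=0$. Our proviso is the confluence assumption that his definitions grant.

**Definition 4.3 (Forms of Level Joinability).** The *level versions* of these properties use the same table with two changes. First, only pairs of the forms $(0,n)$ and $(n,n)$ are considered, also in the proviso. Second,

$$
T_{m,n}={\to_0^*}\circ{\leftarrow_m^*}\,,\qquad
K_0={\to_0^*}\,,\qquad
K_m={\to_0^*}\circ{\leftarrow_0^*}\quad(m>0).
$$

At $(0,n)$ these are Wirth's shallow notions without "noisy". At $(n,n)$ they are his Definitions 8.1–8.6.

## 5 Criteria for Confluence

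**Definition 5.1.** $R$ is *weakly left-linear* if every variable repeated in a left-hand side is a constructor variable and its rule is a constructor rule. A rule is *weakly right-linear* if no general variable is repeated in its right-hand side.

$R$ is *quasi-normal* if, whenever $C$ is the condition of a rule and $C\sigma$ is fulfilled w.r.t. $\to$, each equation $u_0=u_1$ in $C$ satisfies one of the following:

- it contains no general variable;
- some $u_i\sigma$ is irreducible w.r.t. $\to$;
- some literal $\mathrm{Def}\,u_i\sigma$ occurs in $C\sigma$.

**Theorem 5.2 (Criterion for ω-Shallow Confluence; Wirth 1995, Theorem 13.6).** *Let $R$ be weakly left-linear and quasi-normal, with conservative constructors, and let $\to_0$ be confluent. Suppose that, for one row of the table, the further assumption holds and the listed properties hold at all $(m,n)$ with $m\le n$ and $n>0$. Then $R$ is ω-shallow confluent.*

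| Part | $m=0$ | $m>0$ | Further assumption |
|---|---|---|---|
| (I) | PJ, PC | PJ, PC | none |
| (II) | SJ, AC | SJ, AC | all rules are weakly right-linear |
| (III) | SJ, PC | WPJ, C | constructor rules are weakly right-linear |
| (IV) | SJ, C | WPJ, C | constructor rules are weakly right-linear, and $\to_0$ is strongly confluent |

Quasi-normality is used only in the next lemma, which we prove here.

**Lemma 5.3 (Preservation of Conditions).** *Let $R$ be quasi-normal with conservative constructors, and let $(i,k)$ commute for all $i\le j$. Let $C$ be the condition of a rule, and let $x\sigma\to_j^*x\sigma'$ for all variables $x$. If $C\sigma$ is fulfilled w.r.t. $\to_k$, then so is $C\sigma'$.*

**Proof of Lemma 5.3.** Since $(j,k)$ commutes, every term $u$ satisfies

$$
u\sigma\to_k^*v\quad\Longrightarrow\quad u\sigma'\to_k^*v'\leftarrow_j^*v\ \text{ for some }v'. \tag{2}
$$

If $v$ is a constructor ground term, then so is $v'$, and $v\to_0^*v'$ by Lemma 2.2. This settles the literals $\mathrm{Def}\,u$. It also settles the negative literals, because reducts of non-joinable terms are not joinable.

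Consider an equation $u_0=u_1$ with $u_0\sigma\to_k^*v\leftarrow_k^*u_1\sigma$. Call $v$ *calm* if every $\to_j$-sequence starting at $v$ is a $\to_k$-sequence. We may assume that $v$ is calm:

- If $j\le k$, every term is calm. This also covers equations without general variables, for which we may take $j=0$ by Lemma 2.2(2).
- If some $u_i\sigma$ is irreducible, then $v=u_i\sigma$ is calm.
- Otherwise $k<j$, so $\to_k$ is confluent. By quasi-normality, some $u_i\sigma$ has a constructor ground term $g$ as a $\to_k$-reduct. Replace $v$ with a common $\to_k$-reduct of $v$ and $g$. This term is pure, hence calm.

Now (2) for $u_0$ gives $u_0\sigma'\to_k^*v'\leftarrow_j^*v$. By calmness, $u_1\sigma\to_k^*v'$. Hence (2) for $u_1$ gives $u_1\sigma'\to_k^*v''\leftarrow_j^*v'$. By calmness again, $u_0\sigma'\to_k^*v''$. **Q.e.d. (Lemma 5.3)**

If general variables are excluded from all conditions, only pairs of the forms $(0,n)$ and $(n,n)$ have to be tested.

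**Theorem 5.4 (Criterion for ω-Level Confluence; Wirth 1995, Theorem 13.9).** *Let $R$ be weakly left-linear, with no general variables in its conditions, and let $\to_0$ be confluent. Suppose that, for one row of the table in Theorem 5.2, the further assumption holds and the level versions of the listed properties hold at all $(0,n)$ and $(n,n)$ with $n>0$. Then $R$ is ω-level confluent.*

## A Further Lemmas for Section 5

Let $R$ be weakly left-linear with conservative constructors. Let $m\le n$ and $n>0$.

Call $(m,n)$ *stable* if, both for $(i,j)=(m,n)$ and for $(i,j)=(n,m)$,

$$
(\rho,\sigma)\in R_i\ \text{ and }\ x\sigma\Rightarrow_j^\infty x\sigma'\text{ for all }x
\quad\Longrightarrow\quad(\rho,\sigma')\in R_i .
$$

Here $\sigma'$ is automatically a substitution, by Lemma 2.2(2).

Consider a peak $s\Leftarrow_m^\infty u\Rightarrow_n^\infty t$. Let $p$ be a position contracted by its left step and $q$ one contracted by its right step.

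- They form an *outer overlap* if $p=qo$ for a non-variable position $o$ of the left-hand side used at $q$.
- They form an *inner overlap* if $q=po$ for a non-variable, non-root position $o$ of the left-hand side used at $p$.

The case $p=q$ is always an outer overlap, since the left-hand side of a non-constructor rule is not a variable.

Both lemmas below assume that $(m,n)$ is stable and that $a\le b$ are widths. If $b=1$, they also assume that the rules with instances in $R_m$ are weakly right-linear.

**Lemma A.1 (Parallel Moves).** *If a peak $s\Leftarrow^a_m u\Rightarrow^b_n t$ has no overlap, then $s\Rightarrow_n^b\circ\Leftarrow_m^\infty t$.*

**Lemma A.2 (Peak Lemma).** *Let $Z$, $K$, $T$ be reflexive relations closed under contexts, where $T$ is transitive and contains $\leftarrow_m$. Put $J=Z\circ{\Rightarrow_n^b}\circ T$. Assume that $K\circ J\subseteq J$ and that, at $(m,n)$:*

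- *every outer pair lies in $J$ if $a=1$, and in ${\Rightarrow_n^\infty}\circ T$ if $a=\infty$;*
- *every inner pair lies in $J$ if $b=1$, and in $K\circ{\Leftarrow_m^a}$ if $b=\infty$.*

*Then ${\Leftarrow_m^a}\circ{\Rightarrow_n^b}\subseteq J$.*

## B The Proofs

**Proof of Lemma 2.2.** For each $n$, item 1 implies item 2. Indeed, a pure term contains no redex of a non-constructor rule, and a constructor rule introduces no non-constructor and no new variable.

We prove item 1 by induction. It holds for $n=0$ by definition. The instantiated condition terms of a constructor rule are pure, because $R$ has conservative constructors. By item 2 for $n$, such a condition is fulfilled w.r.t. $\to_n$ exactly when it is fulfilled w.r.t. $\to_0$. This gives item 1 for $n+1$.

By item 2, joinability of constructor ground terms is the same for all $\to_n$ and for $\to$. Thus fulfilledness passes from any of these relations to any of them that contains it. Item 3 follows by induction, starting from ${\to_0}\subseteq{\to_1}$. **Q.e.d. (Lemma 2.2)**

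**Proof of Theorem 5.2.** We have ${\to_0^*}\circ T_{m,n}=T_{m,n}$, and $K_m\circ{\leftarrow_0^*}=K_m$ for $m>0$. By (1) we may therefore read $\rightrightarrows$ as $\Rightarrow^\infty$ and $\to^=$ as $\Rightarrow^1$ throughout Definition 4.2, and likewise for their converses.

Let $(a,b)$ be $(\infty,\infty)$ in part (I), $(1,1)$ in part (II), and $(1,\infty)$ in parts (III) and (IV). Define

$$
J_{m,n}={\to_0^*}\circ{\Rightarrow_n^b}\circ T_{m,n}.
$$

For $m\le n$ and $n>0$, we prove the following by induction on the rank of $(m,n)$:

$$
{\leftarrow_m}\circ J_{m,n}\ \subseteq\ J_{m,n}\,; \tag{3}
$$

$$
\text{if } m=0,\ \text{ also }\quad {\leftarrow_0^*}\circ{\Rightarrow_n^a}\ \subseteq\ {\Rightarrow_n^a}\circ T_{0,n}\,. \tag{4}
$$

Since ${\to_n}\subseteq J_{m,n}\subseteq{\to_n^*}\circ{\leftarrow_m^*}$, inclusion (3) gives ${\leftarrow_m^*}\circ{\to_n}\subseteq{\to_n^*}\circ{\leftarrow_m^*}$. By induction on the number of $\to_n$-steps, $(m,n)$ then commutes. The pair $(0,0)$ commutes by assumption, so (3) proves the theorem.

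Fix $(m,n)$, and write $J$ and $T$ for $J_{m,n}$ and $T_{m,n}$. By the induction hypothesis, all pairs of smaller rank commute. This has three consequences:

- The proviso of Definition 4.2 is satisfied.
- $T$ is transitive, because $(m,n-1)$ commutes.
- $(m,n)$ is stable. For $i>0$, apply Lemma 5.3 with $k=i-1$. For $i=0$, the condition contains constructor variables only, and $\Rightarrow_n^\infty$ does not change their values.

*Step 1: $m=0$.* Let $w=a$; in part (III) we allow $w=b$ as well. We apply Lemma A.2 with both widths equal to $w$, and with the identity for $Z$ and $K$. Its requirements on pairs hold:

- For $w=\infty$, which occurs in (I) and (III), outer pairs lie in ${\Rightarrow_n^\infty}\circ T$ by PJ or SJ. Inner pairs lie in $\Leftarrow_0^\infty$ by PC.
- For $w=1$, which occurs in (II)–(IV), the constructor rules are weakly right-linear. Outer pairs lie in ${\Rightarrow_n^1}\circ T$ by SJ. So do inner pairs: AC says this directly, while PC and C put them in ${\to_0^*}\circ{\leftarrow_0^*}\subseteq T$.

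Hence ${\leftarrow_0}\circ{\Rightarrow_n^w}\subseteq{\Rightarrow_n^w}\circ T$. As $T$ is transitive, iteration gives

$$
{\leftarrow_0^*}\circ{\Rightarrow_n^w}\ \subseteq\ {\Rightarrow_n^w}\circ T.
$$

For $w=a$ this is (4). In parts (I)–(III) we have it for $w=b$, and confluence of $\to_0$ yields (3):

$$
{\leftarrow_0}\circ J\ \subseteq\ {\to_0^*}\circ{\leftarrow_0^*}\circ{\Rightarrow_n^b}\circ T\ \subseteq\ J.
$$

*Step 2: $m>0$, or $m=0$ in part (IV).* It remains to prove (3) in these cases. For $K=K_m$ we claim

$$
K\circ J\subseteq J\qquad\text{and}\qquad{\Leftarrow_m^a}\circ{\to_0^*}\ \subseteq\ K\circ{\Leftarrow_m^a}. \tag{5}
$$

For $m=0$, the first inclusion is immediate, and the second follows by iterating strong confluence.

For $m>0$, we have $J=J_{m-1,n}\circ T$, because $T$ is transitive and contains the reflexive relation $T_{m-1,n}$. Thus (3) at $(m-1,n)$ gives ${\leftarrow_{m-1}}\circ J\subseteq J$, and the first inclusion follows. The second is (4) at $(0,m)$ read backwards, since $K_m$ is the converse of $T_{0,m}$.

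Now apply Lemma A.2 with widths $a,b$ and $Z={\to_0^*}$. For $m>0$, its requirements on pairs are exactly PJ and PC in (I), SJ and AC in (II), and WPJ and C in (III) and (IV). For $m=0$ in (IV), they follow from SJ and C. We have $b=1$ only in (II), where all rules are weakly right-linear. By (5) and the lemma,

$$
{\Leftarrow_m^a}\circ J\ \subseteq\ K\circ{\Leftarrow_m^a}\circ{\Rightarrow_n^b}\circ T\ \subseteq\ K\circ J\circ T\ \subseteq\ J.
$$

This proves (3) for steps by $R_m$. The only other steps of $\to_m$ are the $\to_0$-steps when $m>0$. Their converses lie in $K$, so (5) covers them. **Q.e.d. (Theorem 5.2)**

**Proof of Theorem 5.4.** The restriction on conditions makes $R$ quasi-normal with conservative constructors. Run the preceding proof over the pairs $(0,n)$ and $(n,n)$, with $T$ and $K$ from Definition 4.3. The induction hypothesis again gives the proviso. Its other uses are justified as follows:

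- $T$ is transitive, because $(0,m)$ has smaller rank and therefore commutes.
- Stability of $(0,n)$ is shown as before and needs only that $(0,n-1)$ commutes. The pair $(n,n)$ is stable because $\Rightarrow_n^\infty$ does not change the value of any variable in a condition.
- For $m=n$, we have $J=J_{0,n}\circ T$, and $K_n$ is the converse of $T_{0,n}$. So (5) follows from (3) and (4) at $(0,n)$.

Hence every pair $(n,n)$ commutes. **Q.e.d. (Theorem 5.4)**

**Proof of Lemma A.1.** The topmost positions contracted in the peak are pairwise disjoint, so we may treat their subterms separately. If $b=1$, at most one of these subterms is touched by the right step.

We may thus assume that one step contracts $u=l\sigma$ to $r\sigma$ by an instance $(\rho,\sigma)$. As there is no overlap, each redex of the other step lies at or below an occurrence of a variable in $l$. Call these variables *affected*.

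Each affected variable occurs only once in $l$. If the root step is the right one, then $\rho$ is a non-constructor rule and $l$ is linear. If it is the left one, the affected variables are general, because redexes of $R_n$ are not pure.

The other step therefore ends in $l\sigma'$, where each $x\sigma$ rewrites to $x\sigma'$ by a parallel step of that kind. By stability, $(\rho,\sigma')$ lies in the same set $R_i$ as $(\rho,\sigma)$, and it contracts $l\sigma'$ to $r\sigma'$. Moreover, $r\sigma$ reaches $r\sigma'$ by one parallel step of the other kind. If $b=1$ and the root step is the left one, weak right-linearity ensures that this step contracts at most one redex. **Q.e.d. (Lemma A.1)**

**Proof of Lemma A.2.** Let $s\Leftarrow_m^a u\Rightarrow_n^b t$. A step *covers* the positions at or below its redexes. We show $s\mathrel{J}t$ by induction on the *weight* of the peak, which is the number of positions of $u$ covered by both steps. Note that $J\circ T\subseteq J$.

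If there is no overlap, Lemma A.1 applies, and ${\Leftarrow_m^\infty}\subseteq T$ finishes the proof. Otherwise, choose overlapping positions $p$ of the left step and $q$ of the right step.

*The outer overlap case.* Let $u'$ result from $u$ by contracting only the left redex at $p$. Then $(u'/q,\ t/q)$ is an outer pair.

If $a=1$, then $s=u'$, and $s/q\mathrel{Z}v\Rightarrow_n^b v'\mathrel{T}t/q$ for some $v,v'$. Hence

$$
s\ \mathrel{Z}\ s[q\leftarrow v]\ \Rightarrow_n^b\ t[q\leftarrow v']\ \mathrel{T}\ t.
$$

The middle step also contracts the other redexes of the right step, of which there are none if $b=1$.

If $a=\infty$, then $b=\infty$, and $u'/q\Rightarrow_n^\infty v\mathrel{T}t/q$ for some $v$. Hence

$$
s\ \Leftarrow_m^\infty\ u'\ \Rightarrow_n^\infty\ t[q\leftarrow v]\ \mathrel{T}\ t. \tag{6}
$$

*The inner overlap case.* Let $u'$ result from $u$ by contracting only the right redex at $q$. Then $(s/p,\ u'/p)$ is an inner pair.

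If $b=1$, then $a=1$ and $t=u'$. The terms $s$ and $t$ agree outside the subterm at $p$, and $J$ is closed under contexts, so $s\mathrel{J}t$.

If $b=\infty$, then $s/p\mathrel{K}v\Leftarrow_m^a u'/p$ for some $v$. Hence

$$
s\ \mathrel{K}\ s[p\leftarrow v]\ \Leftarrow_m^a\ u'\ \Rightarrow_n^\infty\ t. \tag{7}
$$

The new left step also contracts the other redexes of the old one, of which there are none if $a=1$.

*The weight decreases in (6) and (7).* Let $o$ be the upper of the positions $p$ and $q$. Outside the subterm at $o$, neither the term nor the covered positions have changed. One of the old steps covered all of $u/o$, so $u/o$ contributed the total size of the other step's redexes in it. That other step has lost one of these redexes and kept the rest unchanged. Thus $u'/o$ contributes strictly less.

By the induction hypothesis, the ends of the peak at $u'$ are related by $J$. Since $J\circ T\subseteq J$ and $K\circ J\subseteq J$, we obtain $s\mathrel{J}t$ in both cases. **Q.e.d. (Lemma A.2)**
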